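# Learning One Topic Without Learning the Rest: Document Length versus Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A text collection may contain far too many topics for its mixture model to be learned. We ask what it costs to learn one topic that generates a fraction $w$ of the documents, when the others come from arbitrarily many unknown topics and their mixtures. Let $n$ be the vocabulary size, let $\ell=\ln(4/w)$, and let documents have $L\ge36\ell$ words.

For every $\lambda\ge2$ we give an unsupervised algorithm that, given a document of the topic, estimates the topic with expected Kullback–Leibler error $O(\lambda\ell/L)$. It uses $\mathrm{poly}(L,1/w)\,n^{O(1+\ell/\log\lambda)}$ real arithmetic operations. Suppose further that all topics are at most $A$ times a known baseline, and that the target is at most $a$ times the baseline. Then we obtain squared $L_1$ error $O(a^2\lambda\ell/L)$ in time $\mathrm{poly}(n,L,1/w)\,A^{O(1+\ell/\log\lambda)}$. For bounded $A$ this is the optimal statistical rate in polynomial time. None of the bounds depends on the number of topics.

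We also prove a lower bound with the same exponent, up to a constant factor. For $L=\lambda\ell$ and $A\ge L^{32}$, reaching constant error has statistical query complexity $A^{\Omega(\lfloor \ell/(128\ln\lambda)\rfloor)}$. This holds even when $a=2$ and the collection is generated exactly by a mixture model.

**General Terms:** Algorithms, theory

**Keywords:** Mixture models, topic hierarchies, list decoding, statistical queries

## 1 Introduction

In a mixture model of text, every document has a hidden distribution over terms, and its words are independent samples from that distribution. Provable algorithms for these models usually recover the whole model, so their cost grows with the number of topics $k$. They also need linear independence or anchor words [14, 1, 2], or else a number of documents exponential in $k$ [21, 16].

Sandler [23] argued that large collections call for guarantees that do not depend on $k$. He proposed a hierarchy in which topics arise from a baseline by random mutations, and showed that a document can be classified along a known path of this hierarchy, however large the rest of it is. His procedure for finding topics in unlabeled data was empirical. This leaves a basic question: *can a popular topic be learned at a cost that depends on its popularity, and not on how many other topics there are?*

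We show that it can, and that the cost is governed by two quantities. One is the length of the documents relative to $\log(1/w)$. The other is the factor by which the other topics may inflate the probability of a term.

The closest algorithmic work concerns Gaussians. Liu and Li [18] and Diakonikolas and Kane [7] handle moments of logarithmic order implicitly, and Do and Dao [9] estimate the density of any mixture of $k$ spherical Gaussians with a common variance in polynomial time. These methods use the fact that the moment matrices have rank at most $k$. We have no bound on the rank. Diakonikolas, Iakovidis, Kane and Pittas [6] allow arbitrarily many Gaussian components, provided that the target has a majority of the weight.

**Remark.** One can also regard the other documents as outliers. Learning from untrusted batches [20, 4, 11] treats the case $w>1/2$, with error measured in $L_1$. List-decodable mean estimation [3] treats small $w$. For Gaussian or certifiably light-tailed inliers it has a tradeoff between error and time [8, 15] of the same shape as our first bound, and a statistical query lower bound [8]. That lower bound uses adversarial outliers. In a mixture model the outliers are themselves sequences of independent draws, and one might hope that this restriction makes the problem easy. It does so for bounded $A$, but our lower bound indicates that it does not in general.

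### 1.1 Our Contributions

Throughout, $\ell=\ln(4/w)$. The algorithms require $L\ge36\ell$, and $\lambda\ge2$ is a free parameter.

First, we learn any topic of weight $w$, in any collection, to KL error $O(\lambda\ell/L)$ in time $\mathrm{poly}(L,1/w)\,n^{O(1+\ell/\log\lambda)}$. No separation, independence or randomness of the topics is assumed. The factor $\lambda$ measures the loss against an observer who knows the model. Indeed, a standard application of Fano's inequality to $\lfloor1/w\rfloor$ equally weighted topics shows that, for small $w$ and large $n$, even that observer can have squared $L_1$ error $\Omega(\ell/L)$.

Second, if all topics are at most $A$ times a known baseline, we replace the base $n$ in the running time by $A$. The squared $L_1$ error is $O(a^2\lambda\ell/L)$ for a target that is at most $a$ times the baseline. Choosing $\lambda=A$ gives time $\mathrm{poly}(n,L,A,1/w)$, with error $\varepsilon$ from $O(A^3\ell/\varepsilon^2)$ words per document. The mixture may have infinitely many topics.

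Third, we show that the exponent $\ell/\log\lambda$ is necessary for statistical query algorithms, when $L=\lambda\ell$ and $A\ge L^{32}$. The bound holds for $a=2$, and taking $A=n$ gives the counterpart of the first result. The construction uses many light topics to hide a heavy one.

### 1.2 Organization of the paper

Section 2 gives the definitions and standard tools. Section 3 states the upper bounds, develops the analysis and presents the algorithm. Section 4 proves the lower bound, and Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Divergences and concentration

For a distribution $T$ on $[n]$, let $T^t$ be the law of $t$ independent draws from it. We write $\mathrm E_T$ for expectation over such draws. Quotients and square roots of vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\Pi_F$ is the orthogonal projection onto $F$.

For a distribution $B>0$, put $\|u\|_B^2=\sum_i u(i)^2/B(i)$. We use the standard inequalities $\|u\|_1\le\|u\|_B$ and

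$$\|\sqrt S-\sqrt R\|^2\le \mathrm{KL}(S\|R)\le\|S-R\|_R^2. \tag{1}$$

**Lemma 2.1 (Csiszár [5]).** *Let $\mathcal K$ be a closed convex set of distributions, let $R>0$, and let $R'$ minimize $\mathrm{KL}(R'\|R)$ over $\mathcal K$. Then $\mathrm{KL}(S\|R')\le\mathrm{KL}(S\|R)$ for all $S\in\mathcal K$.*

By Hoeffding's inequality, the mean of a $d\times d$ random matrix with entries bounded by $M$ can be estimated to operator norm $\eta$, with failure probability $\delta$, from $\mathrm{poly}(d,M,1/\eta)\log(2/\delta)$ samples. Every such estimate below uses fresh documents.

Running time counts real arithmetic operations, and we treat symmetric eigendecomposition as exact. The number of documents used is bounded by the running time.

### 2.2 Mixture models, weight and flatness

A *mixture model* is a probability measure $\mu$ on the distributions over $[n]$. A document is produced by drawing $T\sim\mu$ and then drawing $L$ words from $T$. Its law is therefore $P=\int T^L\,d\mu(T)$. We call each $T$ in the support of $\mu$ a *topic*. A document that blends several subjects is covered by this definition, since its blend is one more point of the support.

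The *weight* of $S$ is $\mu(\{S\})$. The model is *$A$-flat* with respect to a baseline $B>0$ if every topic satisfies $T\le AB$. Every model is $n$-flat with respect to the uniform distribution.

Flatness is preserved under blending. For example, consider a hierarchy of depth $d$ in which each step multiplies the probability of a term by at most $\kappa$. It is $\kappa^d$-flat with respect to its root, whatever its size and however the documents blend its nodes.

We say that $S$ is *$w$-present* if $P\ge wS^L$ pointwise. A topic of weight $w$ is $w$-present. An ancestor that generates no documents itself can also be present, through mutations like those of [23].

**Lemma 2.2.** *Let $Z$ have independent coordinates in $[0,L^{-2}]$ with $\mathrm EZ=S$. Suppose that with probability $w$ a document is generated by a fresh mutation $T=Z/\|Z\|_1$, defined arbitrarily when $Z=0$. Then $S$ is $(w/e)$-present.*

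*Proof.* Fix a document $x$ with $S^L(x)>0$, and let $W=\prod_sZ(x_s)$. Independence and Jensen's inequality give $\mathrm EW\ge S^L(x)$. Reweighting the law of $Z$ by $W/\mathrm EW$ affects at most $L$ coordinates, so the reweighted mean of $\|Z\|_1$ is at most $1+1/L$. By Jensen's inequality again, $\mathrm E\,T^L(x)\ge(1+1/L)^{-L}\,\mathrm EW$. ■

## 3 Learning a Single Topic

### 3.1 The upper bounds

Fix $0<w\le1$, $\lambda\ge2$ and $L\ge36\ell$. Set

$$J=\lceil24\ell/\ln\lambda\rceil,\qquad b=\lfloor L/J\rfloor,\qquad t=Jb,\qquad\Lambda=2^{20}\lambda .$$

Since $J\le36\ell$, we have $b\ge1$ and $\Lambda/b=O(\lambda\ell/L)$.

**Theorem 3.1.** *There are algorithms that, given $w,\lambda,\delta$ and independent unlabeled documents from $P$, construct a map $x\mapsto\hat S(x)$ from documents to distributions with the following guarantees. Each guarantee holds, for each fixed $S$, with probability at least $1-\delta$ over the training. The constant $C$ is absolute.*

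*(a) Let $P$ be any distribution on $[n]^L$, and let $S$ be $w$-present. Then*

$$\mathrm E_{x\sim S^L}\,\mathrm{KL}(S\|\hat S(x))\le C\lambda\ell/L .$$

*The running time is $\mathrm{poly}(L,1/w,\log(2/\delta))\cdot n^{O(J)}$.*

*(b) Let $P$ come from a mixture model that is $A$-flat with respect to $B$. Let $S\le aB$ have weight at least $w$. Suppose that $B$, $a\ge1$ and $A\ge2$ are given. Then*

$$\mathrm E_{x\sim S^L}\,\|S-\hat S(x)\|_B^2\le Ca^2\lambda\ell/L ,$$

*where the map is randomized and the expectation includes its coins. The running time is $\mathrm{poly}(n,L,1/w,\log(2/\delta))\cdot A^{O(J)}$.*

*Both algorithms also output a list of size $\mathrm{poly}(L,\log 2n,1/w,\log(2/\delta))$ that contains a distribution meeting the stated error bound.*

At most $1/w$ topics have weight at least $w$, so a union bound lets one training run serve all of them.

### 3.2 Analysis: Overview

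We start from a baseline and specialize it in small steps. Suppose that the current estimate $R$ is still far from $S$. We show that multiplying $R^t$ by a nonnegative polynomial of degree $2J$ raises the expected log-likelihood of a document of $S$ by $3\ell$ (Section 3.4). Fitting such a correction to the *whole* collection loses at most $\ell$ on these documents, whatever the other documents are (Section 3.3). The next-word predictions of the fitted model are therefore better estimates of $S$ than $R$ was.

The corrections live in a tensor space of dimension $n^J$, which gives part (a). For part (b) we find a subspace of dimension $\mathrm{poly}(1/w)A^{O(J)}$ that suffices (Section 3.5).

Several ingredients are known. Lemma 3.2 is greedy likelihood maximization in the manner of Li and Barron [17], and Lemma 3.3 is the averaging argument of Yang and Barron [24]. Densities given by positive semidefinite forms appear in [22, 25]. Building tensor subspaces one factor at a time comes from [18, 7], and repeatedly halving a dimension by a reweighted second moment comes from [6]. The reweighting in [6] is an explicit Gaussian formula. We replace it by a test that works on tensors of every order, and analyze the test by reverse hypercontractivity [19].

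### 3.3 From document models to topics

A *density matrix* is a positive semidefinite matrix of trace one.

**Lemma 3.2.** *Let $X(x)$ be a nonzero positive semidefinite $d\times d$ matrix that depends on a document $x$, and write $G_\Sigma(x)=\operatorname{tr}\Sigma X(x)$. With $\mathrm{poly}(d,\log(2/\delta))$ documents, evaluations of $X$ and operations, we can find a density matrix $\Sigma\succ0$ with the following property, except with probability $\delta$. For every density matrix $\Sigma^*$ and every $w$-present $S$,*

$$\mathrm E_S\ln G_\Sigma\ge \mathrm E_S\ln G_{\Sigma^*}-\ell .$$

*Proof.* Let $Z=X/\operatorname{tr}X$. We maintain $\Sigma=\frac12(I/d+\Sigma')$, where $\Sigma'$ is a density matrix. Then $\operatorname{tr}\Sigma Z\in[1/(2d),1]$.

Estimate $H=\mathrm E_{x\sim P}[Z/\operatorname{tr}\Sigma Z]$ to within $1/2$. If the estimate has no eigenvalue above $7/2$, stop; in this case $H\preceq4I$. Otherwise its top eigenvector $u$ satisfies $u^\top Hu\ge3$, and we replace $\Sigma'$ by $(1-\eta)\Sigma'+\eta uu^\top$ with $\eta=1/(4d^2)$.

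The update multiplies $\operatorname{tr}\Sigma Z$ by $1+\eta\xi$, where

$$\xi=\frac{u^\top Zu-\operatorname{tr}\Sigma'Z}{2\operatorname{tr}\Sigma Z}\in[-1,d],\qquad \mathrm E_{x\sim P}\,\xi\ge\frac32-1=\frac12 .$$

Hence $\mathrm E_{x\sim P}\ln\operatorname{tr}\Sigma Z$ grows by at least $\eta/2-\eta^2d^2=1/(16d^2)$. This quantity lies in $[-\ln 2d,0]$, so there are at most $16d^2\ln2d$ updates.

At the end, $\mathrm E_{x\sim P}[G_{\Sigma^*}/G_\Sigma]=\operatorname{tr}\Sigma^*H\le4$. Since $P\ge wS^L$, it follows that $\mathrm E_S[G_{\Sigma^*}/G_\Sigma]\le4/w$. Jensen's inequality finishes the proof. ■

Let $G>0$ be a function on $[n]^t$ of total mass at most one. Let $G(\cdot\mid x_1\dots x_s)$ be the law of the next word under the normalized $G$, and define

$$G[x]=\frac1t\sum_{s=0}^{t-1}G(\cdot\mid x_1\dots x_s).$$

**Lemma 3.3.** *For every $S$ and every length $t$, $\ \mathrm E_S\,\mathrm{KL}(S\|G[x])\le\frac1t\,\mathrm E_S\ln(S^t/G)$.*

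*Proof.* Use the convexity of KL in its second argument, and then the chain rule. Normalizing $G$ can only decrease the right-hand side. ■

### 3.4 Corrections of low degree

Fix a distribution $R>0$. To a block of $b$ words $x_1,\dots,x_b$ we attach

$$y=\frac1{\sqrt b}\sum_{i=1}^b\frac{e_{x_i}-R}{\sqrt R}\in\mathbb R^n,\qquad Y=\frac{I+yy^\top}2 . \tag{2}$$

Note that $\mathrm E_RY\preceq I$. The first $t$ words of a document form $J$ blocks, with matrices $Y_1,\dots,Y_J$. For a subspace $F\subseteq(\mathbb R^n)^{\otimes J}$, define the following operator on $F$:

$$X_{R,F}(x)=R^t(x)\,\Pi_F(Y_1\otimes\dots\otimes Y_J)\Pi_F .$$

Then $\sum_{x\in[n]^t}X_{R,F}(x)\preceq I$. We say that $F$ *improves $R$ for $S$* if some unit vector $f\in F$ satisfies

$$\mathrm E_S\ln f^\top(Y_1\otimes\dots\otimes Y_J)f\ge3\ell. \tag{3}$$

**Lemma 3.4.** *If $\mathrm{KL}(S\|R)\ge\Lambda/b$, then $(\mathbb R^n)^{\otimes J}$ improves $R$ for $S$.*

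*Proof.* Let $m=\Lambda^{1/4}\ge32$. We find a unit vector $u$ such that

$$\mathrm E_S\ln(1+\langle u,y\rangle^2)\ge\tfrac12\ln(m/4). \tag{4}$$

Then for $f=u^{\otimes J}$ the left side of (3) is at least $\frac J2\ln(m/16)\ge\frac J8\ln\lambda\ge3\ell$.

A nonzero function $g$ on $[n]$ defines a unit vector $u$ proportional to $g\sqrt R$. For this vector,

$$\langle u,y\rangle^2=\frac{V^2}{b\,\mathrm E_Rg^2},\qquad V=\sum_{i=1}^b\big(g(x_i)-\mathrm E_Rg\big).$$

Put $z=\sqrt{S/R}$ and $h=b\,\mathrm E_R(z-1)^2$.

*Case 1: $h\ge m$.* Take $g=z-1$, and let $\tilde g=\min(g,1)$. Checking $g\le1$ and $g>1$ separately gives

$$(1+g)^2\tilde g-g\ge g^2,\qquad(1+g)^2\tilde g^2\le4g^2 .$$

Recall that $S=(1+g)^2R$. So under $S$ the sum $\sum_i(\tilde g(x_i)-\mathrm E_Rg)$, which is at most $V$, has mean at least $h$ and variance at most $4h$. By Chebyshev's inequality, $V\ge h/2$ with probability at least $1-16/h\ge1/2$. On this event $\langle u,y\rangle^2\ge h/4$, which proves (4).

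*Case 2: $h<m$.* Here the divergence comes from terms with very large ratios. Let $\mathcal I=\{i:z(i)\ge m^2\}$ and $q=S(\mathcal I)$. We have

$$\mathrm{KL}(S\|R)=\mathrm E_R[2z^2\ln z-z^2+1].$$

Since $\ln z\le z-1$, the integrand is at most $(2z+1)(z-1)^2$. Thus the terms outside $\mathcal I$ contribute at most $3m^2h\le m^4/2$ to $b\,\mathrm{KL}(S\|R)$, which is at least $m^4$. Also $z^2\le4(z-1)^2$ on $\mathcal I$. Therefore

$$b\sum_{i\in\mathcal I}S(i)\ln z(i)\ge m^4/4,\qquad bq\le4m .$$

Take $g=z\mathbf 1_{\mathcal I}$. Then $\mathrm E_Rg^2=q$ and $b\,\mathrm E_Rg\le bq/m^2\le1$. Suppose that the block contains words of $\mathcal I$, and let $z^*$ be the largest value of $z$ among them. Then

$$\langle u,y\rangle^2\ge\frac{(z^*-1)^2}{4m}\ge z^* .$$

Moreover, $\ln z^*$ is at least the average of $\ln z$ over these words. With $N\sim\mathrm{Bin}(b-1,q)$, we conclude that

$$\mathrm E_S\ln(1+\langle u,y\rangle^2)\ge b\sum_{i\in\mathcal I}S(i)\ln z(i)\cdot\mathrm E\frac1{1+N}\ge\frac{m^4}{4(1+4m)}\ge m .$$

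This also gives (4). ■

When $S/R$ is bounded, a subspace only needs to correlate with one tensor.

**Lemma 3.5.** *Suppose that $S\le4R$ and $\mathrm{KL}(S\|R)\ge\Lambda/b$. Let $v$ be the unit vector in the direction of $(S-R)/\sqrt R$. If $\|\Pi_Fv^{\otimes J}\|\ge1/2$, then $F$ improves $R$ for $S$.*

*Proof.* Under $S$, the vector $y$ has covariance at most $4I$ and mean $\theta=\sqrt b\,\|S-R\|_R\,v$. By (1), $\|\theta\|^2\ge\Lambda$.

Let $\gamma$ be an independent standard Gaussian vector. We claim that for every $p\in\mathbb R^n$,

$$\mathrm E\ln|\langle p,y+\gamma\rangle|\ge\ln|\langle p,\theta\rangle|-2. \tag{5}$$

We may assume $\|p\|=1$. Then $W=\langle p,y+\gamma\rangle$ has variance at most $5$ and density at most $1/\sqrt{2\pi}$. From $|\mathrm EW|\le\max(|W|,1)\,(1+|W-\mathrm EW|)$ we get

$$\mathrm E\ln\max(|W|,1)\ge\ln|\mathrm EW|-\ln(1+\sqrt5).$$

The density bound gives $\mathrm E\ln\min(|W|,1)\ge-2/\sqrt{2\pi}$. Adding the two inequalities proves (5).

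Choose a unit vector $f\in F$ with $\langle f,v^{\otimes J}\rangle\ge1/2$. For independent standard Gaussian vectors $\gamma_s$,

$$f^\top(Y_1\otimes\dots\otimes Y_J)f=2^{-J}\,\mathrm E_\gamma\big\langle f,(y_1+\gamma_1)\otimes\dots\otimes(y_J+\gamma_J)\big\rangle^2 .$$

Apply Jensen's inequality, and then apply (5) to one factor at a time. The left side of (3) is at least

$$-J\ln2+2\ln|\langle f,\theta^{\otimes J}\rangle|-4J\ge J(\ln\Lambda-7)\ge J\ln\lambda\ge3\ell .\qquad■$$

### 3.5 Flat mixtures: shrinking the tensor space

In this section every topic satisfies $T\le A'R$, where $A'\ge1$. Put $\rho=1/(A'+1)$. A *noisy copy* of a sequence of words keeps each word independently with probability $\rho$, and otherwise replaces it by a draw from $R$. This turns $T$ into

$$\tilde T=\rho T+(1-\rho)R\le2(1-\rho)R .$$

The next lemma is a reverse hypercontractive inequality of the type studied in [19]. We include a short proof.

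**Lemma 3.6.** *Let $x$ consist of independent draws from $T\le A'R$, and let $\tilde x$ be a noisy copy of $x$. For all nonnegative functions $f$ and $g$,*

$$\mathrm Ef(x)\cdot\mathrm Eg(\tilde x)\le\big(\mathrm E[f(x)^2g(\tilde x)^2]\big)^{1/2}.$$

*Proof.* Consider one word. The pair $(x,\tilde x)$ equals $(i,i')$ with probability at least $T(i)(1-\rho)R(i')\ge\frac12T(i)\tilde T(i')$. So its law is the average of the product law and some coupling $\pi$ of $T$ and $\tilde T$.

We may assume $\mathrm Ef=\mathrm Eg=1$. Let $\sigma$ be the product of the standard deviations of $f$ and $g$. Under the product law, $\mathrm E[f^2g^2]\ge1+2\sigma$. Under $\pi$, we have $\mathrm E[f^2g^2]\ge2\mathrm E[fg]-1\ge1-2\sigma$. The average of the two is at least $1$.

For several words, apply the one-word inequality in the last position, conditionally on the others, and use induction. ■

We store a subspace $F=F_J$ as a *chain* $F_0=\mathbb R$, $F_s\subseteq F_{s-1}\otimes\mathbb R^n$, recording the inclusion maps $U_s$ in orthonormal bases. Projections of product tensors are then computed one factor at a time. The restriction of $Y_1\otimes\dots\otimes Y_J$ to $F$ is computed in the same way, by the recursion $Z_s=U_s^\top(Z_{s-1}\otimes Y_s)U_s$.

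**Lemma 3.7.** *Let $S\le4R$, $S\ne R$, have weight at least $w$, and define $v$ as in Lemma 3.5. Suppose that $b'=\lceil\|S-R\|_R^{-2}\rceil$ satisfies $4Jb'\le L$. Let*

$$D_0=\big(200J\,w^{-1}\rho^{-2J}\big)^4 .$$

*Given $R,A',w$ and $b'$, we can compute in time $\mathrm{poly}(n,L,D_0,\log(2/\delta))$ a chain of spaces of dimension at most $D_0$ such that $\|\Pi_Fv^{\otimes J}\|\ge1/2$ with probability at least $1-\delta$.*

*Proof.* For $s=1,\dots,J$ we start with $E=F_{s-1}\otimes\mathbb R^n$. While $D=\dim E$ exceeds $D_0$, we apply the halving step below. Then we set $F_s=E$. Note that $D_0\ge16\cdot81^J$.

*Features.* In this proof the vectors $y$ are formed as in (2), but from blocks of $b'$ noisy words. Under $S$ they have mean $\theta=\rho\sqrt{b'}\,\|S-R\|_R\,v$ and covariance at most $2I$. Since $\|S-R\|_R^2\le3$, we have $\rho\le\|\theta\|\le1$. Hence $\mathrm E_S\,yy^\top\preceq3I$.

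Let $\phi=\Pi_E(y_1\otimes\dots\otimes y_s)$ if this vector has norm at most $D$, and let $\phi=0$ otherwise. Put $m_T=\mathrm E_T\phi$. Under $S$ the second moment matrix is at most $3^sI$, both before and after truncation. Truncation therefore occurs with probability at most $3^s/D$. The Cauchy–Schwarz inequality, applied in each direction, gives

$$\|m_S-\Pi_E\theta^{\otimes s}\|\le3^s/\sqrt D. \tag{6}$$

From $2s$ blocks we form two features $\phi,\phi'$ and set $\psi=\langle\phi,\phi'\rangle$. Then

$$|\psi|\le D^2,\qquad \mathrm E_T\psi=\|m_T\|^2,\qquad \mathrm E_S\psi^2\le9^sD .$$

*The test.* Let $x$ be the first $2sb'$ words of a document. Make $N=\lceil D^{5/2}\rceil$ independent noisy copies of $x$, and let each copy reject the document with probability $\psi^2/D^4$. With $h(x)=\mathrm E[\psi(\tilde x)^2\mid x]$, the document passes with probability

$$\alpha(x)=(1-h(x)/D^4)^N .$$

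Put $\alpha_T=\mathrm E_T\alpha$. The target usually passes, since $1-\alpha_S\le N9^s/D^3\le1/2$.

For every $x$ we have $\alpha^2h\le he^{-Nh/D^4}\le D^{3/2}$. Lemma 3.6 now shows that *every* topic satisfies

$$\alpha_T\|m_T\|^2\le\mathrm E_T\alpha\cdot\mathrm E_T|\psi|\le\big(\mathrm E_T[\alpha^2h]\big)^{1/2}\le D^{3/4}. \tag{7}$$

*Halving.* Let $M=\int\alpha_T\,m_Tm_T^\top\,d\mu(T)$. This is the expectation of $\phi\phi'^\top$, computed from the next $2sb'$ words, times the indicator that the document passes. So we can compute a symmetric estimate $\hat M$ with error at most $D^{-1/4}$.

Replace $E$ by the span of the eigenvectors of $\hat M$ with eigenvalue above $3D^{-1/4}$. The matrix $M$ is positive semidefinite, and $\operatorname{tr}M\le D^{3/4}$ by (7). Thus at most $D/2$ of its eigenvalues exceed $2D^{-1/4}$, and the dimension drops to at most $D/2$.

*The loss.* Let $u$ be a unit vector in the discarded space $W$. Then $\frac w2\langle u,m_S\rangle^2\le u^\top Mu\le4D^{-1/4}$. Together with (6), this gives $|\langle u,\theta^{\otimes s}\rangle|\le4w^{-1/2}D^{-1/8}$. Hence

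$$\|\Pi_Wv^{\otimes s}\|^2\le16\,w^{-1}\rho^{-2J}D^{-1/4}.$$

The spaces $W\otimes(\mathbb R^n)^{\otimes(J-s)}$, taken over all halving steps, form an orthogonal decomposition of $F^\perp$. For each $s$, the successive values of $D$ exceed $D_0$ and decrease by a factor of at least two. Therefore

$$1-\|\Pi_Fv^{\otimes J}\|^2\le\frac{16J\,w^{-1}\rho^{-2J}D_0^{-1/4}}{1-2^{-1/4}}<\frac34 .$$

All dimensions are at most $nD_0$, which gives the running time. ■

### 3.6 Algorithms

One algorithm serves both parts of the theorem. It takes a convex set $\mathcal K$ containing the target, a starting point $R_0\in\mathcal K$, and a rule that assigns a family of subspaces $\mathcal F(R)$ to each positive $R\in\mathcal K$.

**Algorithm 3.1 (Specializing the baseline).**

*Input:* Unlabeled documents, and $\mathcal K$, $R_0$, $\mathcal F$.

*Output:* A list of topics, and a map from documents to topics.

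1. Let $\mathcal L_0=\{R_0\}$ and $K=\lceil L\ln2n\rceil$.
2. For $i=0,\dots,K$:
   - 2a. Let $X(x)$ be block diagonal. For each $R\in\mathcal L_i$ it has the scalar block $R^t(x)$ and the blocks $X_{R,F}(x)$ for $F\in\mathcal F(R)$.
   - 2b. Fit $G=G_\Sigma$ by Lemma 3.2.
   - 2c. Draw $\lceil(K/w)\ln(4(K+2)/\delta)\rceil$ fresh documents $x$. Project each $G[x]$ onto $\mathcal K$ as in Lemma 2.1, and let $\mathcal L_{i+1}$ consist of the results.
3. Let $\mathcal L=\bigcup_i\mathcal L_i$. Apply Lemma 3.2 to the diagonal matrix with entries $R^L(x)$, $R\in\mathcal L$, to obtain a mixture $\bar G$ on $[n]^L$.
4. Return $\mathcal L$ and the map $x\mapsto\bar G[x]$.

The conditional probabilities in step 2c can be computed efficiently. To sum $X_{R,F}$ over all completions of a prefix, we replace $R^t(x)$ by the probability of the prefix, and each $Y_s$ by its conditional expectation under $R$. The size of a list does not depend on the size of the previous one.

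**Lemma 3.8.** *Let $S\in\mathcal K$ be $w$-present, with $\mathrm{KL}(S\|R_0)\le\ln2n$. Suppose that whenever $R\in\mathcal K$ is positive and $\mathrm{KL}(S\|R)\ge\Lambda/b$, some member of $\mathcal F(R)$ improves $R$ for $S$, except with probability $\delta'=\delta/(4(K+2))$. Then with probability at least $1-\delta$,*

$$\min_{R\in\mathcal L}\mathrm{KL}(S\|R)\le\frac\Lambda b,\qquad\mathrm E_S\,\mathrm{KL}(S\|\bar G[x])\le\frac\Lambda b+\frac\ell L .$$

*Proof.* Run each fit with failure probability $\delta'$. Let $R$ be the member of $\mathcal L_i$ with the smallest divergence $\Delta_i=\mathrm{KL}(S\|R)$. Suppose that $\Lambda/b\le\Delta_i\le\ln2n$.

The fitted $G$ is positive, and it has mass at most one because $\sum_xX(x)\preceq I$. Take $\Sigma^*=ff^\top$, with $f$ as in (3). Lemma 3.2 gives $\mathrm E_S\ln(G/R^t)\ge2\ell$, and so by Lemma 3.3,

$$\mathrm E_S\,\mathrm{KL}(S\|G[x])\le\Delta_i-2\ell/t .$$

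By Markov's inequality, a document of $S$ satisfies $\mathrm{KL}(S\|G[x])\le\Delta_i-\ell/t$ with probability at least $\ell/(t\Delta_i)\ge1/K$. A document of the collection does so with probability at least $w/K$. Step 2c therefore finds such a document, except with probability $\delta'$. Projection does not increase the divergence, so $\Delta_{i+1}\le\Delta_i-1/L$.

This cannot happen in all $K+1$ rounds, which proves the first claim. The second follows from Lemmas 3.2 and 3.3 applied to step 3. The failure probabilities add up to less than $\delta$. ■

*Proof of Theorem 3.1.* For part (a), let $\mathcal K$ be the whole simplex, let $R_0$ be uniform, and let $\mathcal F(R)=\{(\mathbb R^n)^{\otimes J}\}$. Lemmas 3.4 and 3.8 give the result.

For part (b), we preprocess every document, including the one to be classified. Each word is kept with probability $1/(a+1)$ and is otherwise redrawn from $B$. The resulting mixture is still $A$-flat, and the target becomes

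$$S^\circ=\frac{S+aB}{a+1}\in\mathcal K:=\{\text{distributions }R:\ B/2\le R\le2B\}.$$

Let $R_0=B$. Projection onto $\mathcal K$ rescales a distribution and clips it to these bounds, and the scale can be found by sorting.

For $R\in\mathcal K$ we have $S^\circ\le4R$, and every topic is at most $2AR$. Let $\mathcal F(R)$ consist of the outputs of the procedure of Lemma 3.7, with $A'=2A$, for all integers $1\le b'\le L/(4J)$. If $\mathrm{KL}(S^\circ\|R)\ge\Lambda/b$, then by (1) the value of $b'$ required by that lemma satisfies

$$b'\le4\|S^\circ-R\|_R^{-2}\le4b/\Lambda ,$$

so it is among those tried. Lemmas 3.7 and 3.5 now supply the hypothesis of Lemma 3.8. Since $D_0=\mathrm{poly}(1/w)A^{O(J)}$, the running time is as stated.

Finally, $\bar G[x]$ is a convex combination of members of $\mathcal L$, so it lies in $\mathcal K$. For $R\in\mathcal K$, (1) gives $\|S^\circ-R\|_B^2\le8\,\mathrm{KL}(S^\circ\|R)$. We undo the preprocessing by mapping $R$ to the distribution nearest to $(a+1)R-aB$ in the norm $\|\cdot\|_B$. This multiplies the squared error by at most $(a+1)^2$. ■

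## 4 A Lower Bound

A *statistical query* algorithm [12] with tolerance $\tau$ accesses the collection by choosing functions $q:[n]^L\to[-1,1]$. For each one it receives some number within $\tau$ of $\mathrm E_{x\sim P}\,q(x)$. Tolerance $\tau$ corresponds to a sample of about $\tau^{-2}$ documents.

Algorithm 3.1 also inspects individual documents, so it is not strictly of this kind. As usual, a bound in this model is evidence about general algorithms and not a proof about them.

**Theorem 4.1.** *Let $L=\lambda\ell$ with $\lambda\ge2$, and suppose that $k=\lfloor\ell/(128\ln\lambda)\rfloor\ge1$. Let $A\ge L^{32}$ be even. There is a family of mixture models on $A$ terms, all $A$-flat with respect to the uniform distribution $B$, and each with a topic $S\le2B$ of weight at least $w$, for which the following holds.*

*Suppose that a statistical query algorithm with tolerance $2A^{-k/16}$ outputs, for every model in the family and with probability at least $1/2$, a list containing a point within $L_1$ distance $1/4$ of $S$. Then its number of queries or its list size is at least $e^{\sqrt A/16}$.*

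The construction starts from topics supported on a few random terms, whose low-order statistics carry no information. We then exchange some of these topics for $S$ without changing the law of a document. Throughout, put $r=\lceil2^{13}\lambda^4\ell\rceil$. Since $k\ge1$, we have $\ell\ge88$, and hence $2L\le r\le L^4\le A^{1/8}$.

### 4.1 Sampling without replacement as a signed mixture

Finite exchangeable laws are signed mixtures of independent sequences [13]. We need such a representation with small total variation.

For $\beta>0$, draw a probability vector $\pi$ on $[r]$ from the Dirichlet distribution with all parameters equal to $1/\beta$. For $\beta=0$, let $\pi$ be uniform. Let $Q_\beta$ be the law of $L$ independent draws from this random $\pi$. By the Pólya urn formula,

$$Q_\beta(i_1,\dots,i_L)=\prod_{s=1}^L\frac{1+\beta n_s}{r+\beta(s-1)},$$

where $n_s$ counts the earlier occurrences of $i_s$. At $\beta=-1$ the same formula describes sampling without replacement.

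**Lemma 4.2.** *There are $\beta_0,\dots,\beta_L\ge0$ and real numbers $d_j$ such that $Q_{-1}=\sum_jd_jQ_{\beta_j}$ and $\sum_j|d_j|\le e^{\ell/4}$.*

*Proof.* Let $N(\beta)=\prod_{s=0}^{L-1}(r+\beta s)$. Each entry of $N(\beta)Q_\beta$ is a polynomial of degree at most $L$ in $\beta$. Put $\beta^*=256\lambda^2$, and interpolate at the nodes $\beta_j=\frac{\beta^*}2(1-\cos\frac{j\pi}L)$.

Let $c_j$ be the values of the Lagrange basis polynomials at $-1$. They alternate in sign. So do the values $\pm1$ that the Chebyshev polynomial $\mathsf T_L(1-2\beta/\beta^*)$ takes at the nodes. Hence

$$\sum_j|c_j|=\mathsf T_L(1+2/\beta^*)\le e^{2L/\sqrt{\beta^*}}=e^{\ell/8}.$$

Take $d_j=c_jN(\beta_j)/N(-1)$. Since $r\ge2L$, we have $N(\beta_j)/N(-1)\le e^{(\beta^*+1)L^2/r}\le e^{\ell/8}$. ■

### 4.2 Hiding a topic

*Proof of Theorem 4.1.*

*Signs.* Let $2^d$ be the least power of two above $(er/k)^k$. Greedily choose $r$ vectors $g_i\in\mathbb F_2^d$, any $k$ of which are linearly independent. For a uniform $\xi\in\mathbb F_2^d$, the signs $\epsilon_i=(-1)^{\langle\xi,g_i\rangle}$ are uniform and $k$-wise independent.

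We have $er/k\le2^{24}\lambda^5$, so $k\ln(er/k)\le29\ell/128\le\ell/4$. Therefore all the signs equal $+1$ with probability at least $p=\frac12e^{-\ell/4}$.

*Seeds.* Let $\sigma\in\{\pm1\}^A$ have zero sum, and let $S_\sigma$ be uniform on the terms where $\sigma=1$. Given the signs, draw terms $z_1,\dots,z_r$ independently, with $z_i$ uniform on the terms where $\sigma=\epsilon_i$. Relative to the uniform law on $[A]^r$, the vector $z$ has density

$$f_\sigma(z)=1+\sum_{I\subseteq[r],\ |I|>k}\mathrm E\Big[\prod_{i\in I}\epsilon_i\Big]\prod_{i\in I}\sigma(z_i). \tag{8}$$

*The mixture.* Let $\nu_j$ be the law of the random topic $\sum_i\pi_ie_{z_i}$, where $\pi$ has parameter $\beta_j$ and is independent of $z$. Let $\nu_j^+$ be the same law conditioned on all the signs being $+1$. With $\Gamma=\sum_j|d_j|$, define

$$\mu_\sigma=\frac1\Gamma\Big(\sum_j|d_j|\,\nu_j+p\,\Big(\delta_{S_\sigma}-\sum_jd_j\nu_j^+\Big)\Big).$$

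Since $\nu_j\ge p\nu_j^+$ and $\sum_jd_j=1$, this is a probability measure. It gives $S_\sigma$ weight at least $p/\Gamma\ge\frac12e^{-\ell/2}\ge w$.

When all the signs are $+1$, the seeds are independent draws from $S_\sigma$. Sampling $L$ of them without replacement then yields exactly $S_\sigma^L$. By Lemma 4.2, the term multiplied by $p$ contributes nothing to the law of a document.

It follows that a document of $\mu_\sigma$ can be generated from $z$ by a random procedure that does not depend on $\sigma$. Choose $j$ with probability $|d_j|/\Gamma$, draw $L$ indices from $Q_{\beta_j}$, and output the corresponding seeds. Every query on documents thus reduces to a query $q:[A]^r\to[-1,1]$ on the seeds.

*Queries.* We finish with the correlation argument of [10]. Apply Hoeffding's inequality to random vectors of the form $(\sigma',-\sigma')$. It shows that there are $\lfloor e^{\sqrt A/8}\rfloor$ zero-sum sign vectors whose pairwise inner products are at most $A^{3/4}$ in absolute value. These index our family.

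Take inner products under the uniform law on $[A]^r$. By (8), $\|f_\sigma-1\|^2\le2^r$. For distinct members $\sigma,\tilde\sigma$ of the family,

$$|\langle f_\sigma-1,f_{\tilde\sigma}-1\rangle|\le\sum_{i>k}(rA^{-1/4})^i\le A^{-k/8}.$$

Let $\tau=2A^{-k/16}$, and suppose that $m$ members satisfy $\langle q,f_\sigma-1\rangle>\tau$. Summing over them and applying the Cauchy–Schwarz inequality gives $m^2\tau^2\le m2^r+m^2A^{-k/8}$. Hence $m\le2^rA^{k/8}/3$. The same holds for $-q$. So the mean of $q$ under the uniform law is a valid answer for all but $2^rA^{k/8}$ members.

Fix the coins of the algorithm and run it with these answers. Suppose that it makes at most $Q$ queries and outputs at most $Q$ points. Distinct targets satisfy $\|S_\sigma-S_{\tilde\sigma}\|_1\ge1-A^{-1/4}>1/2$, so each point serves at most one of them. Against an oracle that gives these answers whenever they are valid, the algorithm therefore succeeds on at most $Q(2^rA^{k/8}+1)$ members.

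Averaging over the coins, this number must be at least half the size of the family. Since $k\le r\le A^{1/8}$ and $A\ge176^{32}$, we obtain $Q\ge e^{\sqrt A/16}$. ■

**Remark.** When $\lambda\ge\ln A$, the bound extends to every document length $L'\ge L$. Add a new term $0$, put $\varepsilon=L/(2L')$, and replace each topic $T$, and also the baseline, by $(1-\varepsilon)e_0+\varepsilon T$.

A document of length $L'$ has more than $L$ nonzero words with probability at most $e^{-L/6}\le A^{-k}$. So a query on the new model with tolerance $4A^{-k/16}$ can be answered by one query on the old model. The new targets satisfy $\|\sqrt S-\sqrt{S'}\|^2>\varepsilon/2$. By (1), the same counting argument applies to the task of reaching KL error $\varepsilon/8=\lambda\ell/(16L')$.

## 5 Conclusions and Open Problems

A popular topic can be learned from unlabeled documents with accuracy and running time that do not depend on the number of other topics. Documents that are $\lambda$ times longer than the statistical minimum reduce the exponent of the running time by a factor of $\log\lambda$. In the range covered by Theorem 4.1, statistical query algorithms cannot do better. Flatness replaces the vocabulary size by $A$ in the base of the running time.

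Several questions remain open. We do not know whether the factor $a^2$ in Theorem 3.1(b) can be removed. That part also needs a topic of positive weight, and it would be useful to extend it to ancestors that are merely present, as in Lemma 2.2. For very long documents our lower bound concerns KL error, and error in $L_1$ may be cheaper to achieve. Finally, we learn topics but not the edges between them, and our constants are far too large for practical use.
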